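\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{On Total Missing Mass Variance and Zipf's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance of the missing mass of $n$ independent draws can be of order $1/n$, but the distributions which achieve this are tuned to $n$. We ask how much variance one fixed distribution can produce over \emph{all} sample sizes together.

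The total is always less than $1/2$. We prove that on a large alphabet of $m$ symbols its maximum is $1/2-1/(\log m+O(1))$. Every maximizer obeys Zipf's law: its $j$-th largest probability is $(1+o(1))/(j\log m)$ when $j\to\infty$ and $j/m\to0$. Yet every maximizer is a staircase, with only $\Theta(\log^2 m)$ distinct probabilities.
\end{abstract}

\section{Introduction}

\subsection{Background}

Draw $X_1,X_2,\ldots$ independently from a distribution $p=(p_s)$ on a countable alphabet $S$. After $n$ draws, the symbols not yet seen have total probability
\begin{align}
M_n=\sum_s p_s\,\mathbb{I}(s\notin\{X_1,\ldots,X_n\}),
\end{align}
the missing mass of Good and Turing~\cite{good}. Skorski~\cite{skorski} asked for the maximum of $\Var[M_n]$, given $n$ and the alphabet size $m=\#S$, as a benchmark for concentration inequalities. For $m\geqslant n$ the maximum is of order $1/n$, and this order is reached by a uniform distribution on $\Theta(n)$ symbols.

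Such a distribution is bad only at sample sizes comparable to the one it was built for. In practice the source stays fixed while the sample grows. We therefore consider the \emph{total variance}, and its extreme value over the set $\mathbb{P}(S)$ of distributions on $S$:
\begin{align}\label{eq:problem}
\cV(p)\triangleq\sum_{n\geqslant1}\Var[M_n],\qquad \max_{p\in\mathbb{P}(S)}\cV(p)=\,?
\end{align}
Summing the worst cases for individual $n$ over unrestricted alphabets gives a divergent series, so the problem is about how the different sample sizes compete for the same probability mass.

\subsection{Related Work}

To our knowledge, \eqref{eq:problem} has not been studied. Known extremal results concern one sample size at a time. They cover the expectation~\cite{berend2012}, the tails~\cite{mcallester,berend2013} and the estimation risk~\cite{rajaraman,acharya}. Recent work gives the sharp minimax constant~\cite{yi} and the optimal order of the variance for Markov chains~\cite{skorski2026}. The extremal distributions found so far are very simple. Berend and Kontorovich~\cite{berend2012} use first- and second-order conditions to show that maximizers of $\mathbb{E}[M_n]$ take at most two values, and the program in~\cite{skorski} is solved by a uniform distribution mixed with a point mass. We start from the same kind of conditions.

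For a fixed distribution, the closest work is by Ben-Hamou, Boucheron and Ohannessian~\cite{benhamou}. They find the order of $\Var[M_n]$ under regular variation. In general they bound it by discarding the negative covariances~\cite[Proposition~3.6]{benhamou}:
\begin{align}\label{eq:ind}
\Var[M_n]\leqslant\Var_{\mathrm{ind}}[M_n]\triangleq\sum_s p_s^2(1-p_s)^n\bigl(1-(1-p_s)^n\bigr).
\end{align}
Summing \eqref{eq:ind} already gives $\cV(p)<1/2$, although we have not seen this observed. However, the bound points to the wrong extremal distribution (see \Cref{cor:gap}): our problem is decided by the discarded covariances.

We note that \eqref{eq:ind} implies $\Var[M_n]\leqslant1/(\e n)$, so the constant $0.477$ stated in~\cite{skorski} is too large. The remainder $n^2\sum_sp_s^4(1-p_s)^n$, treated there as $O(n^{-2})$, can be of order $n^{-1}$. We take our question from that paper but use none of its formulas.

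Zipf's law has other variational derivations, based on coding cost, entropy or diversity~\cite{mandelbrot,visser,mazzarisi}. Our objective is different and has no parameter to tune. The collapse of our maximizer to few values resembles the discreteness of capacity-achieving inputs~\cite{smith}, whose atoms can be counted through the zeros of an analytic function~\cite{dytso}. An extra difficulty here is that multiplicities are integers, so the program is not a convex problem over measures.

\subsection{Summary of Contribution}

\begin{itemize}
\item An exact formula for $\cV(p)$, valid for every distribution. In total, \eqref{eq:ind} loses a factor of at most $2$.
\item For large $m$, the maximal value $\frac12-\frac{1}{\log m+O(1)}$, and a rank-by-rank Zipf law for every maximizer, away from the two ends of the ranking.
\item For large $m$, matching upper and lower bounds of order $\log^2m$ on the number of distinct probabilities of every maximizer.
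\item An application to no-go results: the largest level at which one distribution can keep $n\Var[M_n]$ throughout $\log^2m\leqslant n\leqslant m$ is $\frac{1+o(1)}{2\log m}$.
\end{itemize}

\section{Results}

Logarithms are natural. The letters $c,C$ denote positive absolute constants which may change between occurrences. The constants in $O(\cdot)$ and $\Theta(\cdot)$, and the threshold $m_0$, are absolute as well.

\subsection{Exact Total Variance}

\begin{theorem}[Total Variance]\label{thm:formula}
For every distribution on a countable alphabet,
\begin{align}\label{eq:formula}
\cV(p)=\frac12-\cE(p),\qquad
\cE(p)\triangleq\sum_{s,s'}\frac{p_s^2p_{s'}^2}{(p_s+p_{s'})(p_s+p_{s'}-p_sp_{s'})},
\end{align}
where the sum runs over all ordered pairs from the support, including $s=s'$.
\end{theorem}

\begin{corollary}[Cost of Ignoring Correlations]\label{cor:gap}
Let $\cV_{\mathrm{ind}}(p)=\sum_n\Var_{\mathrm{ind}}[M_n]=\sum_s\frac{p_s(1-p_s)}{2-p_s}$ and $p_{\max}=\max_sp_s$. Then
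\begin{align}
\frac{1-p_{\max}}{4-2p_{\max}}\leqslant\frac12\cV_{\mathrm{ind}}(p)\leqslant\cV(p)\leqslant\cV_{\mathrm{ind}}(p)<\frac12 .
\end{align}
Each of the first two inequalities is an equality exactly when $p$ is uniform on its support.
\end{corollary}

Thus every distribution with small atoms has total variance between about $1/4$ and $1/2$. Uniform distributions, which give the worst order at a single sample size, lie at the \emph{bottom} of this range. The proxy $\cV_{\mathrm{ind}}$ suggests the opposite: it is symmetric and concave, so the uniform distribution maximizes it.

\subsection{Extreme Total Variance Behavior}

\begin{theorem}[Maximal Value and Zipf's Law]\label{thm:zipf}
Let $\#S=m$ with $m_0\leqslant m<\infty$. Then
\begin{align}\label{eq:value}
\max_{p\in\mathbb{P}(S)}\cV(p)=\frac12-\frac{1}{\log m+O(1)}.
\end{align}
Every maximizer has full support and, when sorted as $p_1\geqslant\ldots\geqslant p_m$, satisfies
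\begin{align}\label{eq:zipf}
\bigl|\,jp_j\log m-1\,\bigr|\leqslant\frac{C}{1+\log\min\{j,m/j\}},\qquad 1\leqslant j\leqslant m.
\end{align}
\end{theorem}

In particular, coming within a small $\epsilon$ of the ceiling $1/2$ takes $\Theta(\e^{1/\epsilon})$ symbols. Informally, $\cE(p)$ is the chance that two independent draws have comparable probabilities. To make it small one spreads the mass evenly over as many orders of magnitude as possible, and this is Zipf's law.

On a finer scale the maximizer is very different from the harmonic sequence, which takes $m$ distinct values.

\begin{theorem}[Maximizer is a Staircase]\label{thm:stairs}
For $m_0\leqslant m<\infty$, every maximizer in \eqref{eq:value} takes at least $c\log^2m$ and at most $C\log^2m$ distinct values.
\end{theorem}

So the uniform block and point mass of the single-$n$ problems are replaced by a mixture of $\Theta(\log^2m)$ uniform blocks.

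\begin{remark}
On the ranks $m^{1/3}\leqslant j\leqslant m^{2/3}$, the uniform error $O(1/\log m)$ in \eqref{eq:zipf} has the optimal order. Indeed, $O(\log^2m)$ blocks cover this range, so it contains ranks $j,j'$ with $p_j=p_{j'}$ and $j'/j\geqslant1+c/\log m$.
\end{remark}

\subsection{Application: No-Go Regimes for a Fixed Source}

The variance factor of a sub-Gaussian or sub-gamma bound on the moment generating function is at least the true variance~\cite{boucheron}. This is how~\cite{skorski} turns extreme variances into no-go results. We now determine how strong such an obstruction can be if one distribution has to provide it over a long range of sample sizes.

\begin{corollary}[Persistent Variance]\label{cor:persistent}
For every distribution and all integers $1\leqslant a<b$,
\begin{align}\label{eq:window}
\min_{a\leqslant n\leqslant b}n\Var[M_n]<\frac{1}{2\log(b/a)}.
\end{align}
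For the maximizers in \eqref{eq:value}, if $m\to\infty$, $n/\log m\to\infty$ and $n/(m\log m)\to0$, then
\begin{align}\label{eq:flat}
\Var[M_n]=\frac{1+o(1)}{2n\log m}.
\end{align}
Consequently, with the supremum over all discrete distributions or over those on $m$ symbols,
\begin{align}\label{eq:maximin}
\sup_p\ \min_{\log^2m\leqslant n\leqslant m}n\Var[M_n]=\frac{1+o(1)}{2\log m}.
\end{align}
\end{corollary}

\section{Preliminaries}

We use two classical facts. The first is the three-lines theorem applied to $w\mapsto h(\e^w)$.

\begin{lemma}[Two Constants~\cite{rudin}]\label{lem:two}
Let $h$ be analytic on $\operatorname{Re}z\geqslant0$ and bounded there in modulus by $A\geqslant1$. If $|h|\leqslant1$ on $(0,\infty)$, then $|h(z)|\leqslant A^{2|\arg z|/\pi}$ for $\operatorname{Re}z>0$.
\end{lemma}

\begin{lemma}[Esseen's Inequality~\cite{petrov}]\label{lem:esseen}
Let $F_1,F_2$ be distribution functions with characteristic functions $f_1,f_2$, and let $F_2$ be differentiable with $F_2'\leqslant1$. Then for every $\Omega>0$,
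\[
\sup|F_1-F_2|\leqslant C\int_{-\Omega}^{\Omega}\frac{|f_1(\xi)-f_2(\xi)|}{|\xi|}\dd\xi+\frac{C}{\Omega}.
\]
\end{lemma}

The next two facts concern the logistic density $K(u)=\e^u/(1+\e^u)^2$. It is even, satisfies $K(u)\leqslant\e^{-|u|}$, and has characteristic function $\pi\omega/\sinh(\pi\omega)$.

\begin{lemma}[Deconvolution]\label{lem:deconv}
For real $\xi$ let $g_\xi(u)=\e^{-u^2+\ii\xi u}$ and $\tilde g_\xi(u)=\frac1{2\pi}\int_{-\pi}^{\pi}g_\xi(u+\ii t)\dd t$. Then $K*\tilde g_\xi=g_\xi$, and
$|\tilde g_\xi(u)|+|\partial_\xi\tilde g_\xi(u)|\leqslant C\e^{\pi|\xi|}/\cosh u$.
\end{lemma}
\begin{proof}
Averaging over the imaginary shifts multiplies the Fourier transform by $\sinh(\pi\omega)/(\pi\omega)$. The bounds follow from $|g_\xi(u+\ii t)|=\e^{-u^2+t^2-\xi t}$.
\end{proof}

\begin{lemma}[Weighted Positivity]\label{lem:pos}
Let $\sigma$ be a locally finite signed measure on $\mathbb{R}$ with $\sup_u|\sigma|([u,u+1])<\infty$. Then for every real $v$,
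\[
\int\frac{(K*\sigma)(u)}{\cosh(u-v)}\dd\sigma(u)\geqslant0 .
\]
\end{lemma}
\begin{proof}
The double integral converges absolutely, so we may symmetrize its kernel. With $a=\e^{u-v}$ and $b=\e^{u'-v}$,
\begin{align*}
\frac{K(u-u')}{2}\left(\frac1{\cosh(u-v)}+\frac1{\cosh(u'-v)}\right)
&=\frac{ab+a^2b^2}{(1+a^2)(1+b^2)(a+b)}\\
&=\sum_{i=1}^2\int_0^\infty\frac{a^i\e^{-\tau a}}{1+a^2}\cdot\frac{b^i\e^{-\tau b}}{1+b^2}\dd\tau .
\end{align*}
By Fubini's theorem, integrating against $\sigma\otimes\sigma$ gives a sum of integrals of squares.
\end{proof}

\section{Proofs}

Throughout we write
\begin{align}
k(w)=\frac1{w(w-1)}=\int_0^1\frac{\mathrm{d}t}{(w-t)^2},\qquad \kappa(y,y')=k\Bigl(\frac1y+\frac1{y'}\Bigr),
\end{align}
with $\kappa=0$ when $yy'=0$. Then $\cE(p)=\sum_{s,s'}\kappa(p_s,p_{s'})$. For $w>1$ we have
\begin{align}\label{eq:k}
\frac2{w^3}\leqslant-k'(w)\leqslant\frac2{(w-1)^3},\qquad 0\leqslant k''(w)\leqslant\frac6{(w-1)^4}.
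\end{align}
For $w\geqslant2$ we also have $k(w)\leqslant2w^{-2}$, $\ 0\leqslant k(w)-w^{-2}\leqslant2w^{-3}$ and $-wk'(w)\leqslant3k(w)$.

\subsection{Proof of \Cref{thm:formula} and \Cref{cor:gap}}

Let $Y_{s,n}$ indicate that $s$ is unseen after $n$ draws. We may sum from $n=0$, because that term vanishes. For $s\neq s'$,
\begin{align}\label{eq:cov}
\Cov[Y_{s,n},Y_{s',n}]=(1-p_s-p_{s'})^n-(1-p_s)^n(1-p_{s'})^n\leqslant0 .
\end{align}
Summing geometric series gives
\begin{align*}
p_sp_{s'}\sum_n\Cov[Y_{s,n},Y_{s',n}]&=\frac{p_sp_{s'}}{p_s+p_{s'}}-\frac{p_sp_{s'}}{p_s+p_{s'}-p_sp_{s'}}=-\kappa(p_s,p_{s'}),\\
p_s^2\sum_n\Var[Y_{s,n}]&=\frac{p_s(1-p_s)}{2-p_s}=\frac{p_s}2-\kappa(p_s,p_s).
\end{align*}
The diagonal terms have a finite sum and the off-diagonal terms have one sign, so the order of summation is irrelevant. This proves \eqref{eq:formula}. It also shows that $\cV=\cV_{\mathrm{ind}}-\sum_{s\neq s'}\kappa(p_s,p_{s'})$ and $\cV_{\mathrm{ind}}<1/2$.

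Next, use $4yy'\leqslant(y+y')^2$ twice, and then convexity of $1/(2-y)$:
\[
\kappa(y,y')=\frac{(yy')^2}{(y+y')^2}\cdot\frac1{1-\frac{yy'}{y+y'}}
\leqslant\frac{yy'}4\cdot\frac1{1-\frac{y+y'}4}
\leqslant\frac{yy'}4\left(\frac1{2-y}+\frac1{2-y'}\right).
\]
For $y,y'>0$, equality holds exactly when $y=y'$. Summing over $s\neq s'$ gives $\sum_{s\neq s'}\kappa(p_s,p_{s'})\leqslant\cV_{\mathrm{ind}}/2$, which is the second inequality of \Cref{cor:gap}. The first holds because $(1-y)/(2-y)$ is strictly decreasing.

\subsection{Proof of \Cref{thm:zipf}}

From now on $m$ is large and $L=\log m$.

\subsubsection{First-Order Conditions}

By \Cref{thm:formula} we must minimize $\cE$ over the simplex. Since $\kappa(y,y')\leqslant2\min\{y,y'\}^2$, the objective is continuous and a minimizer exists. Fix any minimizer $p_1\geqslant\ldots\geqslant p_m$.

It has full support. Otherwise, give mass $\epsilon$ to an unused symbol and multiply the other probabilities by $1-\epsilon$. Since $k(w/a)\leqslant a^2k(w)$ for $0<a\leqslant1$, the new objective is at most $(1-\epsilon)^2\cE(p)+4m\epsilon^2$. This is less than $\cE(p)$ for small $\epsilon$.

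Put $r_j=1/p_j$. By the Lagrange condition there is a number $\rho$ such that
\begin{align}\label{eq:lagrange}
\frac12\frac{\partial\cE}{\partial p_j}=-r_j^2\sum_ik'(r_j+r_i)=\rho\qquad\text{for all }j.
\end{align}
Equivalently,
\begin{align}\label{eq:first}
\varphi'(r_j)=0,\qquad\text{where}\quad\varphi(z)\triangleq\sum_ik(z+r_i)-\frac\rho z .
\end{align}
Insert \eqref{eq:k} into \eqref{eq:lagrange}. Keeping only the terms $i\leqslant j$ gives $\rho\geqslant j/(4r_j)$, and bounding all terms gives $\rho\leqslant2m/r_j$. Hence
\begin{align}\label{eq:apriori}
\frac\rho{2m}\leqslant p_j\leqslant\frac{4\rho}j .
\end{align}
Let $H=\sum_{j\leqslant m}1/j$. Summing \eqref{eq:apriori} gives $\rho\geqslant1/(4H)$. For an upper bound, average \eqref{eq:lagrange} with weights $p_j$, symmetrize, and compare $p$ with the distribution $(1/(jH))_j$:
\[
\rho=-\frac12\sum_{i,j}(r_i+r_j)k'(r_i+r_j)\leqslant\frac32\cE(p)\leqslant\frac3{H^2}\sum_{i,j\leqslant m}\frac1{(i+j)^2}\leqslant\frac3H .
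\]
Together with \eqref{eq:apriori}, this shows that for large $m$
\begin{align}\label{eq:crude}
\rho=\Theta(1/L),\qquad4\leqslant r_j\leqslant m^2,\qquad\sum_jp_j^2\leqslant C\rho^2 .
\end{align}

\subsubsection{Exchange Conditions}

Let $\psi(y)=\varphi(1/y)=\sum_i\kappa(y,p_i)-\rho y$, with $\psi(0)=0$. Then $\psi'(p_j)=0$. For $0<y\leqslant1$ and $z=1/y$, the bounds \eqref{eq:k} give
\begin{align}\label{eq:psi2}
|\psi''(y)|=\Bigl|\sum_i\bigl(z^4k''(z+r_i)+2z^3k'(z+r_i)\bigr)\Bigr|\leqslant C\sum_i\frac{z^2}{(z+r_i)^2}\leqslant C\sum_izp_i=\frac Cy .
\end{align}
In $L^2((0,\infty),(\e^\tau-1)\mathrm{d}\tau)$ consider $\Phi_y(\tau)=\e^{-\tau/y}$, with $\Phi_0=0$. We have $\langle\Phi_y,\Phi_{y'}\rangle=\kappa(y,y')$. The map $y\mapsto\Phi_y$ is smooth on $(0,1)$. It is $\sqrt6$-Lipschitz on $[0,1]$, because it is continuous and $\|\partial_y\Phi_y\|^2=y^{-4}k''(2/y)\leqslant6$. Expanding the square in $\cE(q)=\|\sum_i\Phi_{q_i}\|^2$, we obtain for every $q\in\mathbb{P}(S)$
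\begin{align}\label{eq:expand}
0\leqslant\cE(q)-\cE(p)=2\sum_i\bigl(\psi(q_i)-\psi(p_i)\bigr)+\Bigl\|\sum_i(\Phi_{q_i}-\Phi_{p_i})\Bigr\|^2 .
\end{align}
We use two choices of $q$.

First, suppose that $p_i=p_j$ with $i\neq j$, and change these two probabilities by $\pm\epsilon$. As $\epsilon\to0$, the right side of \eqref{eq:expand} is $2\psi''(p_j)\epsilon^2+o(\epsilon^2)$. By \eqref{eq:first} we have $\psi''(p_j)=r_j^4\varphi''(r_j)$, so
\begin{align}\label{eq:second}
\varphi''(r_j)\geqslant0\qquad\text{whenever the value $r_j$ is taken at least twice.}
\end{align}

Second, fix $j$ and $y\in[0,1/2]$. Let $q_j=y$ and $q_i=ap_i$ for $i\neq j$, where $a=(1-y)/(1-p_j)$. Then $a\in[1/2,4/3]$, $|a-1|\leqslant2|y-p_j|$ and $\sum_i|q_i-p_i|=2|y-p_j|$. By $\psi'(p_i)=0$ and \eqref{eq:psi2}, we have $|\psi(ap_i)-\psi(p_i)|\leqslant C(a-1)^2p_i$. So \eqref{eq:expand} gives
\[
\psi(p_j)\leqslant\psi(y)+C(y-p_j)^2 .
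\]
Apply this once with $y=0$. Apply it again with $j=m$, using $\psi(p_m)\geqslant-\rho p_m$ and $p_m\leqslant4\rho/m$. We obtain
\begin{align}\label{eq:obstacle}
\psi(p_j)\leqslant Cp_j^2\quad\text{for all }j,\qquad\quad\psi(y)\geqslant-C\Bigl(y^2+\frac{\rho^2}m\Bigr)\quad\text{for }0\leqslant y\leqslant\frac12 .
\end{align}

\subsubsection{Logarithmic Scale}

Define
\begin{align}
u_j=\log(\rho r_j),\qquad\mu=\sum_j\e^{-u_j}\delta_{u_j},\qquad\sigma=\mu-\mathrm{Leb},\qquad U=K*\sigma=K*\mu-1 .
\end{align}
Zipf's law will follow once we show that $\mu$ is close to Lebesgue measure on $[0,L]$. The total mass of $\mu$ is $1/\rho$. By \eqref{eq:apriori}, $\log(j/4)\leqslant u_j\leqslant L+\log2$. Thus at most $4\e^{u+1}$ of the $u_j$ are at most $u+1$, and
\begin{align}\label{eq:local}
\operatorname{supp}\mu\subset[-2,L+1],\qquad\mu([u,u+1])\leqslant4\e\quad\text{for all }u.
\end{align}
In particular $|U|\leqslant C$.

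For $y=\rho\e^{-u}\leqslant1$ we have $K(u-u_i)=yp_i/(y+p_i)^2$, and so $\rho yU(u)=\sum_i(1/y+r_i)^{-2}-\rho y$. Therefore
\[
0\leqslant\psi(y)-\rho yU(u)\leqslant2\sum_i(1/y+r_i)^{-3}\leqslant2y^2\sum_ip_i=2y^2 .
\]
Now \eqref{eq:obstacle} yields $U(u_j)\leqslant C\e^{-u_j}$, and $U(u)\geqslant-C(\e^{-u}+\e^{u-L})$ for $u\geqslant0$. Introduce the $1$-Lipschitz function
\[
d(u)=\max\{0,\min\{u,L-u\}\}.
\]
Using $|U|\leqslant C$ outside $[0,L]$, we conclude that
\begin{align}\label{eq:U}
U\leqslant C\e^{-d}\ \text{ on }\operatorname{supp}\mu,\qquad\quad U\geqslant-C\e^{-d}\ \text{ on }\mathbb{R}.
\end{align}

These one-sided bounds combine into a two-sided one. Fix $v$ and let $\chi(u)=1/\cosh(u-v)$. \Cref{lem:pos} says that $\int\chi U\dd u\leqslant\int\chi U\dd\mu$. Since $|U|\leqslant U+C\e^{-d}$ by \eqref{eq:U}, we get
\begin{align}\label{eq:decay}
\int\frac{|U(u)|}{\cosh(u-v)}\dd u\leqslant C\int\chi\,\e^{-d}\dd\mu+C\int\chi\,\e^{-d}\dd u\leqslant C\e^{-d(v)/2}.
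\end{align}
The last step uses \eqref{eq:local} and $\e^{-d(u)}\leqslant\e^{-d(v)/2}\e^{|u-v|/2}$.

\subsubsection{Optimal Value}

Integrating \eqref{eq:decay} over $v\in[0,L]$ gives $\int_0^L|U|\leqslant C$. Hence $\int_0^LK*\mu=L+O(1)$. On the other hand, the density $K(\cdot-v)$ has mass at most $2\e^{-d(v)}$ outside $[0,L]$, and $\int\e^{-d}\dd\mu\leqslant C$ by \eqref{eq:local}. So $\int_0^LK*\mu=\mu(\mathbb{R})+O(1)$, and therefore
\begin{align}\label{eq:rho}
1/\rho=L+O(1).
\end{align}
Finally, $\cE(p)-\rho=\sum_j\psi(p_j)=O(\rho^2)$ by both parts of \eqref{eq:obstacle} and by \eqref{eq:crude}. Thus $1/\cE(p)=L+O(1)$, which is \eqref{eq:value}.

\subsubsection{Equidistribution}

We claim that for all $v$
\begin{align}\label{eq:disc}
|\sigma(I)|\leqslant\frac C{1+d(v)}\qquad\text{for every interval }I\subset[v-1,v+1].
\end{align}
By \eqref{eq:local} we may assume that $D=d(v)$ exceeds a large constant. By \Cref{lem:deconv},
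\[
\Delta(\xi)\triangleq\int g_\xi(u-v)\dd\sigma(u)=\int\tilde g_\xi(u-v)U(u)\dd u,
\]
and so \eqref{eq:decay} gives $|\Delta(\xi)|+|\Delta'(\xi)|\leqslant C\e^{\pi|\xi|-D/2}$.

Translate $\mu$ by $-v$, multiply it by $\e^{-u^2}$, and divide by the resulting total mass $A=\sqrt\pi+\Delta(0)\geqslant1$. The characteristic function of this probability measure differs from that of the density $\e^{-u^2}/\sqrt\pi$ by
\[
A^{-1}\bigl|\Delta(\xi)-\Delta(0)\e^{-\xi^2/4}\bigr|\leqslant C|\xi|\,\e^{\pi|\xi|-D/2}.
\]
By \Cref{lem:esseen} with $\Omega=D/(4\pi)$, the two distribution functions differ by $O(1/D)$. Since $A=\sqrt\pi+O(\e^{-D/2})$, the signed measure $\e^{-(u-v)^2}\mathrm{d}\sigma(u)$ assigns $O(1/D)$ to every interval. Integrating $\e^{(u-v)^2}$ against it over $I$, by parts, proves \eqref{eq:disc}.

\subsubsection{Concluding Result}

Let $N(v)=\#\{j:u_j\leqslant v\}=\int_{(-\infty,v]}\e^u\dd\mu(u)$. Split the half-line into unit intervals and integrate by parts on each, using \eqref{eq:disc}. Since $1+d(v)\leqslant(1+i)(1+d(v-i))$,
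\[
|N(v)-\e^v|\leqslant C\sum_{i\geqslant0}\frac{\e^{v-i}}{1+d(v-i)}\leqslant\frac{C\e^v}{1+d(v)} .
\]
Fix $j$ and let $D=d(\log j)=\log\min\{j,m/j\}$. If $D$ is bounded, \eqref{eq:zipf} follows from \eqref{eq:apriori} and \eqref{eq:crude}. Otherwise take $v_\pm=\log j\pm C'/D$ with a large constant $C'$. Then $N(v_-)<j\leqslant N(v_+)$, so $v_-<u_j\leqslant v_+$. This means that $jp_j/\rho=j\e^{-u_j}=1+O(1/D)$. With \eqref{eq:rho} we obtain \eqref{eq:zipf}.

\subsection{Proof of \Cref{thm:stairs}}

We keep the notation above. The distinct values among $r_1,\ldots,r_m$ are called \emph{levels} and denoted by $\ell$. Sums and products over $\ell$ count each level once. A level is \emph{repeated} if it is taken at least twice.

\subsubsection{Lower Bound}

By \eqref{eq:disc}, for a large constant $C'$ every subinterval of $[L/3,2L/3]$ of length $C'/L$ has positive $\mu$-measure. There are $cL^2$ disjoint such intervals, and hence at least $cL^2$ levels.

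\subsubsection{Optimality as a Quadrature Rule}

For the upper bound we read \eqref{eq:first} and \eqref{eq:second} as a quadrature rule. We then test it on functions with prescribed double zeros, in the spirit of the Chebyshev--Markov--Stieltjes inequalities~\cite{szego}. For a real rational function $G(r)$ without poles in $[0,\infty)$, put
\begin{align}
\cL[G]=\rho\,G'(0)+\sum_{j=1}^m\int_{r_j-1}^{r_j}G''(r)\dd r .
\end{align}
Since $k(w)=\frac1{w-1}-\frac1w$, direct computation gives, for $z>0$,
\[
\cL[1]=0,\qquad\cL\Bigl[\frac1{r+z}\Bigr]=-\varphi'(z),\qquad\cL\Bigl[\frac1{(r+z)^2}\Bigr]=\varphi''(z).
\]
Partial fractions, with \eqref{eq:first} and \eqref{eq:second}, now give the following.

\begin{lemma}[Quadrature]\label{lem:quad}
Let $G$ be a real rational function, bounded at infinity, whose poles lie among the points $-\ell$.
\begin{enumerate}
\item[(a)] If all poles are simple, then $\cL[G]=0$.
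\item[(b)] Suppose that every non-simple pole $-\ell$ is double, comes from a repeated level, and has a negative coefficient of $(r+\ell)^{-2}$. Then $\cL[G]\leqslant0$.
\end{enumerate}
\end{lemma}

\subsubsection{Levels of Heavy Symbols}

We show that
\begin{align}\label{eq:beta}
\beta\triangleq\sum_\ell\ell^{-1/2}\leqslant CL^{-1/2}.
\end{align}
We use a Fej\'er-type test function. Let $\theta(r)=\sum_\ell\arctan\sqrt{r/\ell}$, $F=\sin^2\theta$ and $G(r)=F(r)/r$. The product $\prod_\ell(1+\ii\sqrt{r/\ell})$ has argument $\theta$, and its imaginary part is $\sqrt r\,Q(r)$ for a real polynomial $Q$. Hence $G=Q^2/\prod_\ell(1+r/\ell)$. As $G$ vanishes at infinity, \Cref{lem:quad}(a) gives $\cL[G]=0$.

Near zero, $\theta=\beta r^{1/2}-\gamma r^{3/2}+\ldots$ with $\gamma>0$, so $G'(0)=-2\beta\gamma-\beta^4/3\leqslant-\beta^4/3$. For all $r>0$, termwise estimates give
\[
0\leqslant\theta\leqslant\beta\sqrt r,\qquad0\leqslant\theta'\leqslant\frac\beta{2\sqrt r},\qquad|\theta''|\leqslant\frac{3\beta}{4r^{3/2}} .
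\]
Consequently $F\leqslant\beta^2r$, $|F'|\leqslant\beta^2$ and $|F''|\leqslant2\beta^2/r$, so that $|G''|\leqslant6\beta^2/r^2$. Now $\cL[G]=0$ and \eqref{eq:crude} imply
\[
\rho\beta^4/3\leqslant12\beta^2\sum_jp_j^2\leqslant C\beta^2\rho^2 .
\]
Thus $\beta^2\leqslant C\rho$, which is \eqref{eq:beta}.

\subsubsection{Levels of Light Symbols}

This is the main step. Let $Z(R)=\sum_{\ell\leqslant R}\ell/R$. We show that for an absolute constant $C_1\geqslant1$,
\begin{align}\label{eq:Z}
Z(R)\leqslant100L\qquad\text{for every power of two }R>C_1L^6 .
\end{align}
Suppose that some power of two has $Z(R)>100L$. Since $Z(R)\to0$ as $R\to\infty$, there is a largest one, which we call $R$. We must prove that $R\leqslant C_1L^6$.

\emph{The weight.} Define
\begin{align}
W(z)=\frac1{z^2}\prod_{\ell\leqslant R}\frac z{z+\ell}\ \prod_{\substack{\ell>R\\ \ell\text{ repeated}}}\Bigl(\frac{z-\ell}{z+\ell}\Bigr)^2 .
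\end{align}
The first product has more than $100L$ factors, so $W(0)=0$. On $\operatorname{Re}z\geqslant0$ each factor in the two products has modulus at most $1$, and $|z+\ell|\geqslant1$. Absorbing $z^{-2}$ into two factors of the first product shows that $|W|\leqslant1$ there.

On $[0,\infty)$ the function $W$ is non-negative and tends to zero, so it attains its maximum at some $x>0$. All levels are at most $m^2$, so
\[
W(x)\geqslant W(m^4)\geqslant m^{-8}(1-2m^{-2})^{2m}\geqslant m^{-9}.
\]
Put $h=W/W(x)$. Then $0\leqslant h\leqslant1$ on $[0,\infty)$, $h(x)=1$ and $h'(x)=0$. \Cref{lem:two} with $A=m^9$ gives
\begin{align}\label{eq:hsector}
|h(z)|\leqslant C\qquad\text{for }|\arg z|\leqslant4/L .
\end{align}
This sector contains the disc $|z-r|\leqslant r/L$ for every $r>0$. Cauchy's estimate therefore gives $|h'(r)|\leqslant CL/r$. So there is an absolute $c\in(0,1)$ such that
\begin{align}\label{eq:gap}
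h>0\ \text{ on }[x-\delta,x+\delta],\qquad\text{where }\delta=cx/L .
\end{align}

The many levels below $R$ make $h$ negligible up to scale $R$. Indeed, let $0<|z|\leqslant3R$, $|\arg z|\leqslant\pi/3$ and $\ell\leqslant R$. Then $|1+\ell/z|\geqslant1+\ell/(6R)\geqslant\e^{\ell/(7R)}$. Setting aside two factors for $z^{-2}$ as before, we get $|W(z)|\leqslant\e^{-(Z(R)-2)/7}\leqslant m^{-14}$. Hence
\begin{align}\label{eq:hsmall}
|h(z)|\leqslant m^{-5}\qquad\text{for }|z|\leqslant3R,\ |\arg z|\leqslant\pi/3 .
\end{align}
In particular $x>3R$.

\emph{The test function.} Define
\begin{align}
G(z)&=\frac{z\,h(z)}{\delta^2}+\frac{z\,(1-h(z))}{(z-x)^2}\label{eq:G1}\\
&=\frac z{(z-x)^2}+z\,h(z)\Bigl(\frac1{\delta^2}-\frac1{(z-x)^2}\Bigr).\label{eq:G2}
\end{align}
By \eqref{eq:G1}, $G$ is regular at $x$, vanishes at infinity, and has $G'(0)=x^{-2}$. Its only non-simple poles are the double poles at $-\ell$ for repeated $\ell>R$. At such a pole the leading coefficient of $h$ is positive, because $z/(z+\ell')>0$ at $z=-\ell$ for every $\ell'\leqslant R$. In \eqref{eq:G2} this coefficient is multiplied by $-\ell\,(\delta^{-2}-(\ell+x)^{-2})$, which is negative since $\delta<x$. So \Cref{lem:quad}(b) gives
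\begin{align}\label{eq:Lneg}
\cL[G]\leqslant0 .
\end{align}

In the sector of \eqref{eq:hsector} we have $|1-h(z)|/|z-x|^2\leqslant CL^2/x^2$. This is immediate for $|z-x|\geqslant x/L$, and follows inside that disc from the maximum principle. Hence $|G(z)|\leqslant CL^2|z|/x^2$ in the sector, and Cauchy's estimates give
\begin{align}\label{eq:Gder}
|G''(r)|\leqslant\frac{CL^4}{x^2r},\qquad|G'''(r)|\leqslant\frac{CL^5}{x^2r^2}\qquad\text{for }r>0 .
\end{align}

\emph{The three kinds of symbols.} We bound $T_j=x^2\int_{r_j-1}^{r_j}G''$ from below. Note that the first term of \eqref{eq:G2} has second derivative $(2r+4x)/(r-x)^4>0$ at every positive $r\neq x$.
\begin{itemize}
\item \emph{Symbols with $r_j\leqslant R$.} Let $1\leqslant r\leqslant R$. On the disc $|z-r|\leqslant r/2$ we have $|z-x|\geqslant x/2$, and \eqref{eq:hsmall} applies. So the second term of \eqref{eq:G2} has modulus at most $Crm^{-5}L^2/x^2$ there. Cauchy's estimate gives $T_j\geqslant-CL^2m^{-5}$. These symbols contribute at least $-CL^2m^{-4}$ in total.

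\item \emph{Symbols at a repeated level $r_j>R$.} Here $h(r_j)=h'(r_j)=0$ and $h''(r_j)\geqslant0$. Also $|r_j-x|>\delta$ by \eqref{eq:gap}. Thus \eqref{eq:G2} shows that $G''(r_j)\geqslant0$, and \eqref{eq:Gder} gives $T_j\geqslant-CL^5/r_j^2\geqslant-CL^5p_j/R$. These symbols contribute at least $-CL^5/R$.

\item \emph{Symbols at an unrepeated level $r_j>R$.} Here \eqref{eq:Gder} gives only $T_j\geqslant-CL^4/r_j$, but there are few such symbols. By the maximality of $R$, for each $i\geqslant1$ the interval $(2^{i-1}R,2^iR]$ contains at most $2Z(2^iR)\leqslant200L$ levels. So $\sum_{\ell>R}1/\ell\leqslant400L/R$, and these symbols also contribute at least $-CL^5/R$.
\end{itemize}
Combining this with \eqref{eq:Lneg},
\[
0\geqslant x^2\cL[G]=\rho+\sum_jT_j\geqslant\rho-\frac{CL^5}R-\frac{CL^2}{m^4}.
\]
Since $\rho\geqslant c/L$ and $m$ is large, this forces $R\leqslant C_1L^6$. We have proved \eqref{eq:Z}.

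\subsubsection{Concluding Result}

Let $R_0$ be the smallest power of two exceeding $C_1L^6$. We count the levels in three ranges.
\begin{itemize}
\item By \eqref{eq:beta}, at most $L^{5/2}\beta\leqslant CL^2$ levels lie in $[1,L^5]$.
\item By \eqref{eq:Z}, at most $R_0Z(R_0)/L^5\leqslant CL^2$ levels lie in $(L^5,R_0]$.
\item The remaining levels lie in $(R_0,m^2]$. This range is covered by $O(L)$ dyadic intervals, and by \eqref{eq:Z} each contains at most $200L$ levels.
\end{itemize}
The total is $O(L^2)$, as claimed.

\subsection{Proof of \Cref{cor:persistent}}

The bound \eqref{eq:window} follows from $\cV(p)<1/2$ and $\sum_{n=a}^b1/n>\log(b/a)$.

For \eqref{eq:flat}, let $v=\log(\rho n)$ and $t=t(u)=\e^{v-u}$, so that $np_j=t(u_j)$. By \eqref{eq:rho}, the assumptions on $n$ mean that $d(v)\to\infty$.

The covariances are negligible. The mean-value theorem bounds the absolute value of \eqref{eq:cov} by $np_sp_{s'}(1-p_s)^{n-1}(1-p_{s'})^{n-1}$. Also $(1-p_j)^{n-1}\leqslant2\e^{-np_j}$, because $p_j\leqslant1/4$. With \eqref{eq:local} this gives
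\[
0\leqslant n\Var_{\mathrm{ind}}[M_n]-n\Var[M_n]\leqslant\Bigl(\sum_jnp_j^2(1-p_j)^{n-1}\Bigr)^2\leqslant\Bigl(2\rho\int t\,\e^{-t}\dd\mu\Bigr)^2\leqslant C\rho^2 .
\]
For the main term we have
\[
n\Var_{\mathrm{ind}}[M_n]=\rho\int w_n(t)\dd\mu,\qquad w_n(t)=t\,(1-t/n)_+^n\bigl(1-(1-t/n)_+^n\bigr).
\]
Here $0\leqslant w_n(t)\leqslant t\e^{-t}$, and $w_n(t)\to t\e^{-t}(1-\e^{-t})$ locally uniformly. By \eqref{eq:disc}, the translate of $\mu$ by $-v$ converges vaguely to Lebesgue measure, and \eqref{eq:local} controls the tails of the integral uniformly. Hence
\[
\int w_n(t)\dd\mu\to\int_0^\infty\e^{-t}(1-\e^{-t})\dd t=\frac12 .
\]
With \eqref{eq:rho} this proves \eqref{eq:flat}. It applies to every sequence with $\log^2m\leqslant n\leqslant m$, and so holds uniformly on this range. This gives the lower bound in \eqref{eq:maximin}, and \eqref{eq:window} gives the upper bound.

\section{Conclusion}

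A fixed source has less than $1/2$ of missing mass variance to distribute over all sample sizes. A uniform distribution on many symbols reaches about half of this ceiling. On a large finite alphabet the most is reached by a Zipf staircase with $\Theta(\log^2m)$ steps, which spreads its variance evenly over the orders of magnitude of $n$ between $\log m$ and $m\log m$. We have not determined whether the maximizer is unique up to relabeling, or whether the number of steps divided by $\log^2m$ converges.

\end{document}
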